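# A Short Proof of Minimaxity in Predictive Density Estimation with Parametric Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kubokawa, Marchand, Strawderman and Turcotte gave general conditions under which the best equivariant predictive density is minimax for Kullback-Leibler loss on a restricted parameter space. We derive their theorem from one explicit risk bound, which follows from $\log t\le t-1$ and a change of variable. The proof uses no Bayes estimator, no Hunt-Stein theorem, and no moment or continuity assumption, and it allows infinite risk. Their exhaustion condition is understood as convergence of sets, as in their own proof, and an example shows that a mere union would not suffice. We also shorten the proof of their dominance theorem for a lower bounded location parameter and a logconcave target density, and we correct its equality statement.

*AMS subject classifications:* 62C20, 62F15, 62F30.

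*Key words and phrases:* dominance, Følner condition, invariance, Kullback-Leibler loss, minimaxity, predictive density, restricted parameter space.

## 1 Introduction

### 1.1 Preamble

Let $X\sim p_\theta$ be observed, and let the density $q_\theta$ of a future variable $Y$ be estimated by $\hat q(\cdot|X)$, with risk

$$R(\theta,\hat q)=E_\theta\int q_\theta(y)\log\frac{q_\theta(y)}{\hat q(y|X)}\,\mathrm dy. \tag{1.1}$$

Suppose that the model is invariant under a group and that $\theta$ is known to lie in a set $P$. Kubokawa, Marchand, Strawderman and Turcotte (2012), hereafter KMST, established the following.

**(A)** Under their conditions (A1) to (A6), recalled in Section 2, the best equivariant estimator $\hat q^{BI}$ is minimax on $P$. This is their main result (Theorem 2.1 and Corollary 2.1).

**(B)** For a location parameter in $[a_0,\infty)$ and a logconcave target density, the Bayes estimator $\hat q^U$ for the flat prior on $[a_0,\infty)$ improves on $\hat q^{BI}$ (their Theorem 3.2).

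Our main purpose is a short, self-contained proof of **(A)**. The risk of $\hat q^{BI}$ has the form $E\log W$ for a likelihood ratio $W$. We show that, for $\theta$ drawn from right Haar measure normalized on a set $F$, every estimator has average risk at least

$$E\log\min(W,M)-M\Pr(\text{the observation falls outside }F),\qquad M\ge1. \tag{1.2}$$

Letting first $F$ and then $M$ grow gives **(A)**.

### 1.2 Outline of Paper

Section 2 proves (1.2) and **(A)**, and can be read on its own. Section 3 treats location and scale families, including **(B)** and the exact set on which the two risks agree. Section 4 applies the result to location-scale families.

### 1.3 Brief review of previous proofs

Two routes to **(A)** are known to us. KMST follow Girshick and Savage (1951) and Kubokawa (2004). They compute the Bayes predictive densities for truncated Haar priors, transfer them to rescaled coordinates, show that they converge to $\hat q^{BI}$, and pass to the limit in the Bayes risks.

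The second route, which KMST also mention, is the theorem of Marchand and Strawderman (2012). It carries minimaxity from the full parameter space to suitable subsets, so it needs the unrestricted result as an input. That result is due to Liang and Barron (2004). They treat location and scale families directly under moment conditions, and amenable groups by a Hunt-Stein argument under regularity conditions on the densities. The later treatment by Bolik and Hofmann (2024) also relies on Liang and Barron for the passage from equivariant to arbitrary estimators. For a related testing problem, Pérez-Ortiz, Lardy, de Heide and Grünwald (2022) point to the nonlinearity of the logarithmic criterion as the obstacle to the classical averaging argument, and they work under a moment condition.

We remove the nonlinearity at the outset, by bounding the loss from below by a bounded affine function of $\hat q$. No sequence of estimators then has to be constructed or shown to converge, and the restricted and unrestricted cases are proved together.

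The ingredients are classical. The affine bound is the variational inequality of Donsker and Varadhan (1975), in the linear form used by Nguyen, Wainwright and Jordan (2010). Capping a density ratio in such bounds is also a known device (e.g., Song and Ermon, 2020). Averaging over nearly invariant sets goes back to Hunt and Stein, Følner (1955) and Kiefer (1957); see Bondar and Milnes (1981). Our contribution is to combine them into (1.2), which we have not seen elsewhere.

## 2 General conditions for minimaxity

Conditions (A1) to (A4) of KMST provide the following structure.

**(A1)–(A4)** The parameter is identified with an element $\theta$ of a group $\mathcal G$, with left Haar measure $\gamma$ and right Haar measure $\nu(A)=\gamma(A^{-1})$. The variables decompose as $X\leftrightarrow(t_x,u_x)$ and $Y\leftrightarrow(t_y,u_y)$, where $t_x,t_y\in\mathcal G$ and the laws of the maximal invariants $u_x,u_y$ are free of $\theta$. Given these, $t_x$ and $t_y$ have $\gamma$-densities $p(\theta^{-1}t_x|u_x)$ and $q(\theta^{-1}t_y|u_y)$.

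As usual, the group operations and all densities are jointly measurable, and $\gamma$ is $\sigma$-finite. The remaining conditions concern the restriction.

**(A5)** $\theta\in P\subset\mathcal G\subset\mathbb R^r$.

For a set $F$ with $0<\nu(F)<\infty$, write $\pi_F=\nu(\cdot\cap F)/\nu(F)$.

**(A6)** There are sets $P_k\subset P$ with $0<\nu(P_k)<\infty$, and measurable bijections $h_k:P_k\to\Xi_k=\prod_{i=1}^r[-1+a_{i,k},1+b_{i,k}]$ with $a_{i,k},b_{i,k}\to0$, such that:

- **(A6-1)** $\bigcup_kP_k=P$.
- **(A6-2)** For some $c_k\to0$ and all measurable $f>0$ (hence all $f\ge0$),
$$\int f(h_k(\theta))\,\pi_{P_k}(\mathrm d\theta)\ge\frac1{2^r+c_k}\int_{\Xi_k}f(\xi)\,\mathrm d\xi .$$
- **(A6-3)** For each small $\varepsilon>0$ there are sets $P_k^*$ exhausting $\mathcal G$ such that $\theta P_k^*\subset P_k$ whenever $h_k(\theta)\in I_{k,\varepsilon}=\prod_{i=1}^r[-1+a_{i,k}+\varepsilon,1+b_{i,k}-\varepsilon]$.

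Here "exhausting" means that each element of $\mathcal G$ lies in $P_k^*$ for all large $k$; see Remark 2.1.

Fix $(u_x,u_y)$ and drop it from the notation. Write $t_x=\theta Z$ and $t_y=\theta V$, where $Z$ and $V$ are independent with densities $p$ and $q$, and put $S=Z^{-1}V$. By left invariance, $S$ has density $q(zs)$ given $Z=z$, so its marginal density is $m(s)=E\,q(Zs)$. The conditional risk of an estimator $\hat q(t_y|t_x)$ is

$$R(\theta,\hat q)=E\log\frac{q(ZS)}{\hat q(\theta ZS|\theta Z)}. \tag{2.1}$$

The reciprocal of this ratio has mean at most one, so the logarithm has an integrable negative part. The best equivariant estimator, formula (2.3) of KMST, is $\hat q^{BI}(t_y|t_x)=m(t_x^{-1}t_y)$. By (2.1), its risk is the constant

$$R_0=E\log W\in[0,\infty],\qquad W=q(ZS)/m(S).$$

**Proposition 2.1** *Assume* **(A1)–(A4)**. *For every estimator $\hat q$, every $M\ge1$ and every $F\subset\mathcal G$ with $0<\nu(F)<\infty$,*

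$$\int R(\theta,\hat q)\,\pi_F(\mathrm d\theta)\ \ge\ E\log\min(W,M)-M\int\Pr(\theta Z\notin F)\,\pi_F(\mathrm d\theta). \tag{2.2}$$

**Proof.** Let $w(z,s)=\min\{q(zs)/m(s),M\}$ if $0<m(s)<\infty$, and $w(z,s)=0$ otherwise. Define

$$\psi(z,x)=\int w(z,s)\,\hat q(xs|x)\,\gamma(\mathrm ds).$$

Since $s\mapsto\hat q(xs|x)$ is a probability density and $E\,w(Z,s)\le1$ for every $s$,

$$0\le\psi\le M\qquad\text{and}\qquad E\,\psi(Z,x)\le1\quad\text{for every }x. \tag{2.3}$$

Apply $\log t\le t-1$ to $t=w(Z,S)\,\hat q(\theta ZS|\theta Z)/q(ZS)$. Given $Z$, this variable has mean at most $\psi(Z,\theta Z)$, because its denominator is the conditional density of $S$. Hence

$$R(\theta,\hat q)\ \ge\ E\log\min(W,M)+1-E\,\psi(Z,\theta Z). \tag{2.4}$$

It remains to average the last term over $\theta\in F$. By (2.3), the event $\{\theta Z\notin F\}$ contributes at most $M\int\Pr(\theta Z\notin F)\,\pi_F(\mathrm d\theta)$. On its complement, substitute $x=\theta Z$, which preserves $\nu$:

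$$\frac1{\nu(F)}E\int_F\psi(Z,\theta Z)\,1_F(\theta Z)\,\nu(\mathrm d\theta)\ \le\ \frac1{\nu(F)}\int_FE\,\psi(Z,x)\,\nu(\mathrm dx)\ \le\ 1 .$$

Inserting these two bounds in the average of (2.4) gives (2.2). ■

The bound shows that all we need from $P$ is a Følner condition.

**(F)** There are sets $P_k\subset P$ with $0<\nu(P_k)<\infty$ such that $\pi_{P_k}\{\theta:\theta z\notin P_k\}\to0$ for every $z\in\mathcal G$.

**Theorem 2.1** *Assume* **(A1)–(A4)**, *together with* **(A5)–(A6)** *or, more generally,* **(F)**. *Then $\hat q^{BI}$ is minimax on $P$ for the conditional risk (2.1), and the minimax risk is $R_0$.*

**Proof.** First, (A6) implies (F). Fix $z$ and $\varepsilon$. For large $k$ we have $z\in P_k^*$, so (A6-3) and (A6-2) give

$$\pi_{P_k}\{\theta:\theta z\in P_k\}\ \ge\ \pi_{P_k}\{\theta:h_k(\theta)\in I_{k,\varepsilon}\}\ \ge\ \frac{\operatorname{vol}(I_{k,\varepsilon})}{2^r+c_k}\ \longrightarrow\ (1-\varepsilon)^r .$$

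Since $\varepsilon$ is arbitrarily small, (F) holds.

Now take $F=P_k$ in (2.2). Its last term tends to zero by (F) and bounded convergence. Thus $\sup_{\theta\in P}R(\theta,\hat q)\ge E\log\min(W,M)$ for every $\hat q$ and $M$. As $M\to\infty$, the right side increases to $R_0$, the constant risk of $\hat q^{BI}$. ■

Equivariant estimators have constant risk, so the theorem also confirms that $\hat q^{BI}$ is best among them. For the unconditional version, let $q_y$ denote the density of $u_y$.

**Corollary 2.1** *Under the assumptions of Theorem 2.1, $\hat q^{BI}q_y$ is minimax on $P$ for estimating the joint density of $(t_y,u_y)$ under the risk (1.1).*

**Proof.** Factor any estimator as $\hat q(t_y|u_y,X)\,\hat q_y(u_y|X)$. Its loss is that of $\hat q\,q_y$ plus the Kullback-Leibler divergence between $q_y$ and $\hat q_y$, so we may take $\hat q_y=q_y$. Integrating (2.2) over $(u_x,u_y)$ gives the same inequality for the risk (1.1), with $E$ and $\Pr$ now unconditional. Take $F=P_k$, and let $k\to\infty$ and then $M\to\infty$ as before. ■

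This completes the proof of **(A)**.

**Remark 2.1 (the meaning of (A6-3))** KMST write the exhaustion condition as $\bigcup_{k\ge k_1}P_k^*=\mathcal G$. They use it in the sense $P_k^*\to\mathcal G$ to obtain convergence of their Bayes estimators, and this is what they verify in their applications. The two forms agree for increasing sets. For arbitrary sets, the union alone would make the theorem false, as the following example shows.

Let $\mathcal G=\mathbb R^2$, and let $Z$ and $V$ be uniform on the unit disc, so that $R_0\le\log4$. Let $P$ be the union of closed $k\times1$ rectangles $P_k$, at mutual distances greater than 2, whose directions form a dense sequence. Take $h_k$ affine onto $[-1,1]^2$. Let $P_k^*$ be $P_k$ centered at the origin and scaled by $\varepsilon$. Then $\bigcup_kP_k^*=\mathbb R^2$, and all other requirements of (A6) hold.

Here $X$ identifies the rectangle containing $\theta$, and hence a strip of width 3 that contains $Y$. The density $\hat q^{BI}(\cdot|X)$ gives any such strip mass at most $c=1-\Pr(S_1>3/2)<1$, where $S_1$ is the first coordinate of $S$. Restricting it to the strip and renormalizing gives risk at most $R_0+\log c$ throughout $P$. Thus $\hat q^{BI}$ is not minimax.

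## 3 Location and scale families: minimaxity and dominance

### 3.1 Minimaxity for location families

Let $\mathcal G=\mathbb R$, $t_x=\mu+Z$, $t_y=\mu+V$ and $S=V-Z$.

**Theorem 3.1** *In a location family, $\hat q^{BI}$ is minimax under the restriction $\mu\ge a_0$.*

**Proof.** For $P_k=[a_0,a_0+k]$, the probability in (F) is at most $|z|/k$. ■

### 3.2 Improving on $\hat q^{BI}$

We continue to condition on $(u_x,u_y)$. The flat prior on $[a_0,\infty)$ yields

$$\hat q^U(y|x)=\frac{\int_{a_0}^\infty p(x-a)\,q(y-a)\,\mathrm da}{\int_{a_0}^\infty p(x-a)\,\mathrm da}.$$

We use the monotone likelihood ratio condition of KMST, without their differentiability requirement.

**(C1)** $q(t+s)\,q(t'+s')\le q(t+s')\,q(t'+s)$ whenever $t<t'$ and $s<s'$.

This is a standard form of logconcavity of $q$, and it implies that $\{q>0\}$ is an interval. Let $\ell\in(0,\infty]$ be the length of the smallest interval carrying the law of $Z$.

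**Theorem 3.2** *Assume* **(C1)**. *Then $R(\mu,\hat q^U)\le R_0$ for all $\mu\ge a_0$, so $\hat q^U$ is minimax under this restriction. If $R_0<\infty$, the inequality is strict exactly when $0<\mu-a_0<\ell$.*

**Proof.** Take $a_0=0$. Let $H$ be the distribution function of $Z$, and put

$$N(z,s)=\int_{-\infty}^zp(t)\,q(t+s)\,\mathrm dt .$$

Then $H(z|s)=N(z,s)/m(s)$ is the distribution function of $Z$ given $S=s$. Since $\hat q^U(y|x)=N(x,y-x)/H(x)$, we have $R_0=R(\mu,\hat q^U)+\Delta(\mu)$ with

$$\Delta(\mu)=E\log H(Z+\mu|S)-E\log H(Z+\mu). \tag{3.1}$$

From $-\log H(x)=\int_x^\infty p(z)/H(z)\,\mathrm dz$ and Fubini's theorem,

$$-E\log H(Z+\mu)=E\,\frac{H(Z-\mu)}{H(Z)}\in[0,1].$$

The same identity holds conditionally on $S$. Hence

$$\Delta(\mu)=E\Big[\frac{H(Z-\mu)}{H(Z)}-\varphi_Z(S)\Big],\qquad \varphi_z(s)=\frac{N(z-\mu,s)}{N(z,s)}. \tag{3.2}$$

Multiply (C1) by $p(t)p(t')$ and integrate over $t\le z-\mu<t'\le z$. This gives $\varphi_z(s)\le\varphi_z(s')$ for $s<s'$ wherever both are defined. Extend $\varphi_z$ to a nondecreasing map from $\mathbb R$ to $[0,1]$.

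Now $\varphi_z(s)=\Pr(Z\le z-\mu\mid Z\le z,S=s)$, so $H(z-\mu)/H(z)=E[\varphi_z(V-Z)\mid Z\le z]$. Since $V$ is independent of $Z$, (3.2) becomes

$$\Delta(\mu)=\int E\big[\varphi_z(V-Z)-\varphi_z(V-z)\,\big|\,Z\le z\big]\,p(z)\,\mathrm dz. \tag{3.3}$$

This is nonnegative because $V-Z\ge V-z$ on $\{Z\le z\}$. Minimaxity follows from Theorem 3.1.

We turn to equality. By (3.2), $\Delta(0)=0$. For $\mu\ge\ell$, both terms of (3.1) vanish.

Let $0<\mu<\ell$. Then $H(Z-\mu)>0$ with positive probability, while $H(Z-\mu)<H(Z)$ almost surely. It therefore suffices to show that the conditional expectation in (3.3) is positive whenever $0<H(z-\mu)<H(z)$.

Suppose that it vanishes at such a $z$. Condition on $Z\le z$ from now on, and let $(\alpha,\beta)$ be the interior of $\{q>0\}$. For almost every value $t<z$ of $Z$, the monotone function $\varphi_z$ is constant on $[v-z,v-t]$ for almost every $v\in(\alpha,\beta)$. These intervals overlap, so $\varphi_z$ is constant on $(\alpha-z,\beta-t)$. The constant does not depend on $t$, since the latter intervals are nested.

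Thus $\varphi_z(S)$ is almost surely constant, which means that $S$ is independent of the event $B=\{Z\le z-\mu\}$. But

$$E[\arctan S\mid B]\ \ge\ E\arctan(V-z+\mu)\ >\ E[\arctan S\mid B^c],$$

a contradiction. ■

If (C1) holds for almost every $u_y$, integrating $\Delta(\mu)$ over $(u_x,u_y)$ gives the same theorem for the risk (1.1), with $\ell$ replaced by its essential supremum over $u_x$.

**Remark 3.1** Identity (3.2) is a probabilistic form of the integral expression for the risk difference (Kubokawa, 1994) used by KMST. Up to a change of variables, $\varphi_z$ is the function in their Lemma 3.1. The simplification comes from reading it as a conditional probability. Their differentiations and covariance inequality then reduce to one integration of (C1) and the comparison $V-Z\ge V-z$.

KMST state that the risks coincide only at $\mu=a_0$. Theorem 3.2 shows that this holds precisely when $R_0<\infty$ and $\ell=\infty$. For instance, if $Z$ is uniform on $[0,1]$, the two estimators agree almost surely for every $\mu\ge a_0+1$.

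### 3.3 Case of a scale family

The logarithm maps the multiplicative group $\mathbb R^+$, with Haar measure $\mathrm d\sigma/\sigma$, onto $\mathbb R$ with Lebesgue measure, and it leaves the loss unchanged. Theorem 3.1 therefore applies to the restriction $\sigma\ge b_0>0$. So does Theorem 3.2, with the prior $\mathrm d\sigma/\sigma$ on $[b_0,\infty)$, provided that the density of $\log V$ satisfies (C1) and $\ell$ is computed from $\log Z$.

## 4 Estimation in location-scale families

Condition (F) is also easier to check than (A6). Let $\mathcal G=\mathbb R^+\times\mathbb R$, with product $(\sigma,\mu)(z_1,z_2)=(\sigma z_1,\mu+\sigma z_2)$ and $\nu=\mathrm d\mu\,\mathrm d\sigma/\sigma$. Theorems 4.1 to 4.4 of KMST concern the restrictions

$$C=\{\mu>c_0\sigma+a_0,\ \sigma>b_0\},\qquad D=\{a_1<\mu<a_2,\ 0<\sigma<b_1\},$$

where $a_0,c_0<\infty$, $b_0\ge0$, $a_1<a_2$ and $b_1>0$. One family of sets handles both.

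**Theorem 4.1** *In a location-scale family satisfying* **(A1)–(A4)**, *$\hat q^{BI}$ is minimax on $C$ and on $D$.*

**Proof.** For $k\ge2$, let $P_k=\{b\le\sigma\le bk,\ |\mu-a|\le bk^2\}$, where $a$ and $b>0$ may depend on $k$. Under $\pi_{P_k}$, the variables $\log\sigma$ and $\mu$ are independent and uniform. Whatever $a$ and $b$ are, the probability in (F) is thus at most

$$\frac{|\log z_1|}{\log k}+\frac{|z_2|}{2k}\longrightarrow0 .$$

To have $P_k\subset C$, take $b>b_0$ and then $a$ large. To have $P_k\subset D$, take $a=(a_1+a_2)/2$ and $b$ small. ■

## 5 Concluding remarks

The minimax theorem rests on two facts. A capped likelihood ratio gives a bounded affine lower bound for the loss, and a bounded function can be averaged over a Følner set with an error controlled by the chance of leaving the set. The Euclidean structure in (A5) and the coordinates in (A6) serve only to produce such sets, and (A6-1) is never used. Proposition 2.1 involves no limit, so it also bounds the minimax risk from below on compact restrictions, where $\hat q^{BI}$ need not be minimax. We have not studied how sharp it is there.
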